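# HullPatch: Robust Continuous-Time Attention Takes Near-Linear Time, and Noise Makes Its Memory Polylogarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time Transformers for irregular time series start a trajectory at every observation and attend to time averages of these trajectories, at quadratic cost. RosFormer adds linear noise for robustness and recovers efficiency by lossy patching. We prove that its robustness condition already makes the unpatched layer efficient. Suppose the trajectories share one Brownian motion, the noise level $\sigma$ and drift constant $L$ satisfy $\sigma^2>2L$, and observations arrive at a bounded rate. Then attention can be evaluated online, to inverse-polynomial accuracy, in near-linear time at any width and temperature. For $\sigma^2<2L$, quadratic time is necessary under the Orthogonal Vectors Hypothesis. We also determine the memory required. For bounded scores at inverse temperature $\beta$, the worst case is $\tilde\Theta(\beta^{1/2})$ for time-dependent models and $\tilde\Theta(\beta^{1/3})$ for autonomous ODEs. For nondegenerate autonomous SDEs it is polylogarithmic, for every observation pattern. Noise thus turns the attention layer into a recurrent model with a small state, which deterministic contraction does not do.

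## 1 Introduction

Irregular time series are observed at uneven times, and the observation pattern often changes after training. ContiFormer (Chen et al., 2023) handles uneven times by evolving a trajectory from each observation. RosFormer (Anonymous, 2027) drives these trajectories with a linear-noise stochastic differential equation (LNSDE) and imposes $\sigma^2>2L$ so that input perturbations fade. To limit cost, it replaces the observations in each window by one embedding. Its authors name two remaining problems: the cost of integration and the detail lost in patching.

We ask what robust continuous-time attention costs when essentially no detail may be lost. There are three obstacles. **First, old observations cannot be dropped.** They can hold most of the softmax mass, and time averaging makes their imprint fade only as the reciprocal of their age. **Second, the logits can be large.** Ordinary attention with large logits is hard to compute even at small width. **Third, the observation pattern is arbitrary.** A guarantee meant for distribution shift cannot assume a sampling law.

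Our method, HullPatch, addresses these in turn. **First,** once a trajectory has synchronized with a reference trajectory, its logit is the slope between a fixed point and a moving point in the plane, whatever the width. **Second,** all points above one segment can be replaced by a few weighted points, simultaneously for every later query. **Finally,** noise places the points near a Brownian path, and we show that any such set has a small convex hull.

Our contributions are:

- An online near-linear algorithm for $\sigma^2>2L$, with conditional quadratic hardness for $\sigma^2<2L$.
- The memory bounds in Table 1, which are optimal up to logarithmic factors.
- An exponential separation in memory between stochastic attention and contracting deterministic attention.

**Table 1:** Worst-case cost for $n$ observations and queries, with bounded scores, bounded arrival rate and inverse-polynomial accuracy. Memory never exceeds $\tilde O(n)$.

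| Regime | Operations | Memory |
|---|---|---|
| $\sigma^2<2L$ | $n^{2-o(1)}$ (conditional) | $\Omega(n)$ at $\beta=O(\log n)$ |
| $\sigma^2>2L$, time-dependent | $\tilde O(n)$ | $\tilde\Theta(\beta^{1/2})$ |
| Contracting autonomous ODE | $\tilde O(n)$ | $\tilde\Theta(\beta^{1/3})$ |
| $\sigma^2>2L$, nondegenerate autonomous SDE | $\tilde O(n)$ | $\tilde O(1)$ |

## 2 Related Work

**Continuous-time and patch-based models.** Stabilization by linear noise is classical (Mao, 2007). Liu et al. (2019) and Oh et al. (2024) applied it to neural SDEs. OsciFormer (Shende et al., 2026) replaces ContiFormer's solver with closed forms but still evaluates every query–key pair. T-PatchGNN (Zhang et al., 2024) and RosFormer shorten the sequence without a guarantee relative to the unpatched model. We know of no earlier near-linear algorithm with such a guarantee for trajectory-based attention.

**Fast attention.** Alman & Song (2023) developed polynomial approximations and hardness results for ordinary attention. Gupta et al. (2025) treat every temperature by approximating only near-maximal scores, and prove hardness at width $2^{\Theta(\log^* n)}$. Huang & Chen (2026) obtain near-linear time at width two using the key polygon and polynomial moments. Theirs is the closest algorithm to ours, and we use the same broad ideas. Our layer has arbitrary width, its logits are ratios, and we also minimize memory. General streaming bounds grow exponentially with the logit range (Liberty et al., 2026; Chen et al., 2026).

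**Convex minorants and other tools.** Viewing an average as a slope is standard for maximum-density segments (Chung & Lu, 2004). The convex minorant of an i.i.d. random walk has logarithmically many vertices on average (Sparre Andersen, 1954), which Romano et al. (2023) exploit in changepoint detection. We need a version for dependent increments, arbitrary times and adversarial displacements. Its proof uses the chi-bar-square identity (Robertson et al., 1988) and a strong approximation theorem of Cuny et al. (2023). We also borrow dyadic far-field blocks (Greengard & Rokhlin, 1987), hierarchical merging (Bentley & Saxe, 1980) and Carathéodory recombination (Litterer & Lyons, 2012).

## 3 Proposed Method

### 3.1 Problem Setup and Design Objectives

Let $R,T,\beta\ge1$. Observations arrive at times $0\le t_1<\dots<t_n\le T$, with at most $\nu$ in any half-open unit interval. Observation $i$ has an embedding $x_i\in\mathbb R^D$ with $|x_i|\le R$ and a weight $\kappa_i\in[1/R,1]$. It starts the trajectory

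$$dz_i=f(t,z_i)\,dt+\sigma z_i\,dW_t,\qquad z_i(t_i)=x_i,\tag{1}$$

where $\sigma\ge0$ and $W$ is one scalar Brownian motion shared by all trajectories. Given a score $a(t,z)\in\mathbb R$ and a value $v(t,z)\in\mathbb R^D$, define

$$\alpha_i(t)=\frac{\beta}{t-t_i}\int_{t_i}^t a(s,z_i(s))\,ds,\qquad \hat v_i(t)=\frac1{t-t_i}\int_{t_i}^t v(s,z_i(s))\,ds,$$

$$\mathrm{Attn}(t)=\frac{\sum_{t_i<t}\kappa_ie^{\alpha_i(t)}\hat v_i(t)}{\sum_{t_i<t}\kappa_ie^{\alpha_i(t)}}.\tag{2}$$

All coefficients are measurable, and we assume the following.

**(A1)** The drift is Lipschitz in $z$ uniformly in $t$, with $|f(t,0)|\le R$. For some $L\in\mathbb R$, $\langle f(t,x)-f(t,x'),x-x'\rangle\le L|x-x'|^2$.

**(A2)** Each $\phi\in\{a,v\}$ satisfies $|\phi(t,0)|\le R$ and $|\phi(t,x)-\phi(t,x')|\le R(1+|x|+|x'|)|x-x'|$.

Put $\lambda=\sigma^2/2-L$. RosFormer's attention with constant noise intensity is (2) with quadratic $a$ and linear $v$, and its stability condition gives $\lambda>0$. Causal ContiFormer has $\sigma=0$ and a score that pairs a query path with the key coordinates of $z$. It has $\lambda>0$ when $L<0$.

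The goal is to answer $m$ queries in $(t_1,T]$ online, all within $\varepsilon$, with failure probability at most $\delta$. We count real arithmetic operations, including exponentials and logarithms, and stored real numbers. An exact solver supplies trajectories and their running integrals. *Solver time* is the total duration integrated. Direct evaluation takes up to $nT$ solver time and $nm$ score evaluations.

Write
$$N=3+n+T+R+\beta+D+1/\varepsilon+1/\delta,\qquad \Lambda=\log N.$$
The notation $\tilde O$ hides polynomials in $D$ and $\Lambda$. Constants may depend on $\sigma$ and $L$.

### 3.2 Planar Representation of Old Trajectories

Fix $\tau=C\Lambda$ for a large constant $C$. A *block* is an interval $I=[k2^j\tau,(k+1)2^j\tau)$ with integers $j,k\ge0$. It becomes *ripe* at time $\sup I+|I|$. Observation $i$ is *retired* at the time $r_i$ when its smallest block becomes ripe, so $\tau<r_i-t_i\le2\tau$. We stop integrating $z_i$ at that time.

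We keep one reference solution $z_\circ$ of (1), with $z_\circ(0)=0$, and its integrals
$$A(t)=\int_0^ta(s,z_\circ(s))\,ds,\qquad V(t)=\int_0^tv(s,z_\circ(s))\,ds.$$
A retired observation is recorded as a point $p_i=(t_i,y_i)$ with weight $\kappa_i$ and mark $u_i$, where

$$y_i=\beta A(r_i)-\beta\int_{t_i}^{r_i}a(s,z_i(s))\,ds,\qquad u_i=V(r_i)-\int_{t_i}^{r_i}v(s,z_i(s))\,ds.\tag{3}$$

A query is the triple $(t,y,V)=(t,\beta A(t),V(t))$. Let $s(p)$ be the slope from a point $p$ to $(t,y)$. Synchronization gives $\alpha_i(t)\approx s(p_i)=(y-y_i)/(t-t_i)$. The contribution of points with weights $w_i$ to the denominator and numerator of (2) is therefore represented by

$$F=\sum_iw_ie^{s(p_i)}\Big(1,\ \frac{V-u_i}{t-t_i}\Big).\tag{4}$$

### 3.3 Hierarchical Patch Construction

When a nonempty block $I$ becomes ripe, it gathers the points stored by its two halves, whose storage is then released. A smallest block gathers its own observations. A single point is kept as it is. Otherwise we take three steps.

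1. Compute the greatest convex minorant $h_I$ of the gathered points.
2. Choose *knots* $P_0,\dots,P_{K_I}$ among its vertices. Start at the leftmost vertex. Take $P_{j+1}$ to be the farthest vertex for which the chord $P_jP_{j+1}$ stays within vertical distance $|I|$ of $h_I$. Stop at the rightmost vertex.
3. Assign each point to one chord spanning its time. Each group is a *patch*, and lies on or above its chord lowered by $|I|$. Compress the patch by Lemma A.2, applied to this lowered chord.

The block stores the surviving points and all knots, with weight zero if necessary. By the greedy choice,

$$\text{each chord }P_jP_{j+2}\text{ is somewhere more than }|I|\text{ above }h_I.\tag{5}$$

### 3.4 Attention over Patches

A block is *active* if it is ripe and its parent is not. The active blocks partition the retired observations. There are at most two of each length, and observations in an active block $I$ have ages between $|I|$ and $4|I|$.

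At a query, we find the knot of largest slope in each active block by the usual binary search for a tangent to a convex chain. We evaluate (4) on the $O(\Lambda)$ patches nearest to that knot. We then add the exact terms of the unretired observations and divide.

## 4 Theoretical Analysis

Let $\alpha_{\max}=\sup_{i,\,t_i<t\le T}|\alpha_i(t)|$. If $|a|\le1$, then $\alpha_{\max}\le\beta$.

**Theorem 4.1 (Robust attention in near-linear time).** *Assume (A1), (A2) and $\lambda>0$. There is an event of probability at least $1-\delta$, determined by $W$, on which the following holds for all admissible observations and queries. HullPatch returns every $\mathrm{Attn}(t)$ within $\varepsilon$, using*
$$T+O(n\Lambda)\ \text{solver time},\qquad \tilde O(\nu(n+m))\ \text{operations},\qquad \tilde O(\nu+\sqrt{\alpha_{\max}})\ \text{memory}.$$

*Proof.* See Appendix A. □

The event does not depend on the data. Compression therefore adds at most $2\varepsilon$ to the layer's sensitivity to any change of embeddings, times or missingness. Embeddings may also depend on $W$, as they do in the upper layers of a stack.

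**Theorem 4.2 (Noise makes memory polylogarithmic).** *Assume also that $f$ and $a$ do not depend on time and that $|a|\le1$.*

1. *If $\sigma=0$, HullPatch uses $\tilde O(\nu\beta^{1/3})$ memory.*
2. *Let $\sigma>0$, and suppose the mean $\bar a$ of $a$ under the stationary law of (1) differs from $a(0)$. For every fixed set of observation times, with probability at least $1-\delta$, the conclusions of Theorem 4.1 hold for all embeddings and weights with memory $\tilde O(\nu)$. Here the constant also depends on $f$, $a$ and $\delta$.*

*Proof.* See Appendix B. □

For fixed dynamics with $f(0)\ne0$, the condition $\bar a\ne a(0)$ excludes one hyperplane of scores. It holds, for example, for $a(z)=\tanh(z^\top Sz)$ with $S$ positive definite. It is used only to show that the integrated score has positive asymptotic variance.

**Theorem 4.3 (Lower bounds).** *There are instances with $|a|\le1$, $\nu=1$, $T=O(n)$, $\delta=1/10$ and $N=n^{O(1)}$ as follows.*

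1. *For any $\sigma,L$ with $\lambda<0$, accuracy $1/10$ on $n$ queries cannot be achieved in time $n^{2-c}\mathrm{poly}(D)$ for any $c>0$, under the Orthogonal Vectors Hypothesis. This holds even if the trajectories and their running integrals can be read at unit cost. Unconditionally, accuracy $1/10$ requires $\Omega(n)$ bits of memory with $\beta,D=O(\log n)$.*
2. *For any $\sigma,L$ with $\lambda>0$, inverse-polynomial accuracy for a time-dependent score requires $\Omega(n)$ bits at $\beta=O(n^2\log n)$.*
3. *For a fixed contracting autonomous ODE and a fixed score, inverse-polynomial accuracy requires $\Omega(n)$ bits at $\beta=O(n^3\log n)$.*

*Proof.* See Appendix C. □

**Remark 4.4.** Bits and real numbers are comparable units here. By (4) and Lemma A.1, a HullPatch state rounded to $O(\Lambda)$ bits per number still determines later outputs within $2\varepsilon$.

The ODE in part 3 outputs an arbitrary $n$-bit input in reverse order. Contraction only shrinks the imprint of an observation, and a sharp softmax can recover it. The stochastic layer of Theorem 4.2 cannot do this at any polynomial temperature and precision, even for a decoder that knows $W$.

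## 5 Limitation

The results need a shared scalar Brownian motion and do not cover independent noise for each trajectory or coordinate. The savings concern horizons much longer than $\tau$. Theorem 4.1 covers RosFormer's quadratic score, but Theorem 4.2 requires a bounded version of it. We analyze causal forward evaluation with an exact solver, and leave open the case $\sigma^2=2L$. The logarithmic powers are large, and we report no experiments.

## 6 Conclusion

The threshold $\sigma^2=2L$, introduced for robustness, also separates near-linear from conditionally quadratic continuous-time attention. Above it, chords of a convex minorant give patches with negligible loss under every observation pattern. With nondegenerate autonomous noise and bounded scores, polylogarithmically many such patches summarize the whole history.

## References

J. Alman and Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.

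Anonymous. RosFormer: Robust stochastic continuous-time Transformer for irregular multivariate time series. Submitted to *ICLR*, 2027.

J. Bentley and J. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.

J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

Y. Chen, K. Ren, Y. Wang, Y. Fang, W. Sun, and D. Li. ContiFormer: Continuous-time Transformer for irregular time series modeling. *NeurIPS*, 2023.

K.-M. Chung and H.-I. Lu. An optimal algorithm for the maximum-density segment problem. *SIAM J. Comput.*, 2004.

C. Cuny, J. Dedecker, and F. Merlevède. Strong approximations for a class of dependent random variables with semi exponential tails. arXiv:2305.13001, 2023.

L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 1987.

S. Gupta, B. Huang, B. Saha, Y. Xu, and C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840, 2025.

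Z. Huang and G. Chen. Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds. arXiv:2611.06055, 2026.

I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.

E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.*, 2012.

X. Liu, T. Xiao, S. Si, Q. Cao, S. Kumar, and C.-J. Hsieh. Neural SDE: Stabilizing neural ODE networks with stochastic noise. arXiv:1906.02355, 2019.

X. Mao. *Stochastic Differential Equations and Applications*. Second edition, 2007.

Y. Oh, D.-Y. Lim, and S. Kim. Stable neural stochastic differential equations in analyzing irregular time series data. *ICLR*, 2024.

T. Robertson, F. Wright, and R. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

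G. Romano, I. Eckley, P. Fearnhead, and G. Rigaill. Fast online changepoint detection via functional pruning CUSUM statistics. *JMLR*, 2023.

Y. Shende, A. Das, R. L. Chauhan, A. Pathak, and D. Gupta. Oscillators are all you need. arXiv:2602.12139, 2026.

E. Sparre Andersen. On the fluctuations of sums of random variables II. *Math. Scand.*, 1954.

R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 2005.

W. Zhang, C. Yin, H. Liu, X. Zhou, and H. Xiong. Irregular multivariate time series forecasting: A transformable patching graph neural networks approach. *ICML*, 2024.

# Appendix

Appendix A proves the accuracy and cost bounds. Appendix B treats autonomous models, and Appendix C gives the lower bounds.

## A Proof of Theorem 4.1

### A.1 Pathwise Synchronization

Put $X_t=\sigma W_t-\lambda t$.

**Lemma A.1.** *Any two solutions $z,z'$ of the equation in (1) satisfy, for $s\le t$,*

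$$|z(t)-z'(t)|\le e^{X_t-X_s}|z(s)-z'(s)|,\qquad |z(t)|\le e^{X_t-X_s}|z(s)|+R\int_s^te^{X_t-X_u}du.\tag{6}$$

*If $\lambda>0$, then with probability at least $1-\delta/3$,*

$$X_t-X_s\le c\log(3T/\delta)-\tfrac\lambda2(t-s)\quad\text{for all }0\le s\le t\le T.\tag{7}$$

*Proof.* Let $G_t=e^{\sigma W_t-\sigma^2t/2}$. By Itô's formula, $w=z/G$ solves $\dot w=G^{-1}f(t,Gw)$. This random ODE defines the solutions simultaneously for all initial conditions. By (A1), almost everywhere,
$$\tfrac d{dt}|w-w'|\le L|w-w'|,\qquad \tfrac d{dt}|w|\le L|w|+R/G_t.$$
Gronwall's inequality gives (6).

For $\sigma=0$, (7) is immediate. Otherwise put $Y_t=\sigma W_t-\lambda t/2$. For each integer $k$, the variable $\sup_{t\ge k}(Y_t-Y_k)$ is exponential with rate $\lambda/\sigma^2$, and $\sup_{k\le s\le k+1}(Y_k-Y_s)$ has a Gaussian tail. Take a union bound over $k\le T$, and add the two bounds at $k=\lfloor s\rfloor$. □

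### A.2 Compression above a Segment

**Lemma A.2.** *Let $M\ge2$ and $0<\eta<1$. Consider marked points with nonnegative weights of total $w$, lying on or vertically above a segment $PQ$, with $P$ left of $Q$. Suppose all coordinates, including those of $P,Q$, and all $|u_i|$ are at most $M$ in absolute value.*

*There are new nonnegative weights of total $w$, supported on $O(D\log^4(M/\eta))$ of the points, that change (4) by at most*
$$\eta\,w\,e^{s^*},\qquad s^*=\max\{s(P),s(Q)\}.$$
*This holds for every query with $|t|,|y|,|V|\le M$ whose time exceeds that of $Q$ by at least $1$. The weights can be found in $\mathrm{poly}(D,\log(M/\eta))$ operations per point.*

*Proof.* **Step 1: Cells.** Write each point as $p=b_1P+b_2Q+b_3(0,1)$, with $b_k\ge0$ and $b_1+b_2=1$. Then $b_3\le2M$. Put $\zeta=1/(13M^2)$, and partition $[0,\infty)$ into $[0,\zeta)$ and the intervals $[2^j\zeta,2^{j+1}\zeta)$. Group the points into cells according to the intervals containing $b_1,b_2,b_3$. Since $\max(b_1,b_2)\in[1/2,1]$, there are $O(\log^2M)$ nonempty cells.

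**Step 2: Reweighting.** Let $H=\log(6M/\eta)$, and let $r=O(H)$ be the degree chosen in Step 4. In each cell, preserve $\sum_iw_i\,\pi(p_i)(1,u_i)$ for all bivariate polynomials $\pi$ of degree at most $r$. These are $O(Dr^2)$ linear constraints, and they include the total weight.

Insert the points one at a time. Whenever there are more positive weights than constraints, Gaussian elimination finds a direction preserving all constraints. Move along it until a weight reaches zero. This gives the stated support size and cost, and uses no information about the query.

**Step 3: Variation within a cell.** Fix a query. For $p=(p^{(1)},p^{(2)})$, define the affine functions
$$d(p)=t-p^{(1)},\qquad g(p)=s^*d(p)-(y-p^{(2)}).$$
Then $s(p)=s^*-g(p)/d(p)$, and
$$g(p)=b_1g(P)+b_2g(Q)+b_3,\qquad d(p)=b_1d(P)+b_2d(Q).$$
At $P$ and $Q$ we have $0\le g\le6M^2$ and $1\le d\le2M$. Points $p,p'$ in one cell satisfy $b_k(p)\le2b_k(p')+\zeta$. Hence

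$$g(p)\le2g(p')+1,\qquad d(p)\le3d(p').\tag{8}$$

**Step 4: Error.** Consider a cell of weight $w_c$. If $g/d>H$ at all its points, its old and new contributions each have norm at most $3Me^{-H}w_ce^{s^*}$.

Otherwise, let $d_0\ge1$ be the least value of $d$ among its points. By (8), all its points satisfy
$$\xi:=g/d_0\in[0,7H],\qquad \rho:=d/d_0\in[1,3].$$
The summand in (4) equals
$$w_ie^{s^*}\Big(e^{-\xi/\rho},\ \rho^{-1}e^{-\xi/\rho}\,\frac{V-u_i}{d_0}\Big).$$
Both $e^{-\xi/\rho}$ and $\rho^{-1}e^{-\xi/\rho}$ are holomorphic and bounded by $2e^{28H}$ on the polydisc $|\xi|\le14H$, $|\rho-2|\le3/2$. By Cauchy's estimates, their Taylor terms of bidegree $(j,k)$ about $(0,2)$ are at most $2e^{28H}2^{-j}(2/3)^k$ on the real rectangle above. Truncation at some total degree $r=O(H)$ thus has error at most $e^{-H}$.

The truncations are polynomials of degree at most $r$ in $p$, so Step 2 preserves their contributions exactly. In both cases the error is at most $6Me^{-H}w_ce^{s^*}=\eta w_ce^{s^*}$. Sum over the cells. □

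### A.3 Counting Patches

Let $h_I^\circ$ be the greatest convex minorant of all original points of $I$, including those already discarded.

**Lemma A.3.** *(a) $K_I$ is at most twice the number of vertices of $h_I^\circ$.*

*(b) If the original points of $I$ lie between two parallel lines at vertical distance $Y\ge2$, then $K_I=O\big(\nu+\sqrt{Y\log Y/|I|}\big)$.*

*Proof.* (a) Extreme points are always knots, so $h_I$ and $h_I^\circ$ have the same domain. We claim that $h_I(t_i)\le y_i+|I|$ for every original point. This is clear for a smallest block. If $t_i$ lies in a half $I'$ of $I$, convexity puts $h_I$ below the knot chain of $I'$. By induction,
$$h_I(t_i)\le h_{I'}(t_i)+|I'|\le y_i+2|I'|=y_i+|I|.$$
It follows that $h_I^\circ\le h_I\le h_I^\circ+|I|$.

If $h_I^\circ$ were affine between $P_j$ and $P_{j+2}$, their chord would lie below $h_I^\circ+|I|\le h_I+|I|$, contradicting (5). Each of the $\lfloor K_I/2\rfloor$ disjoint open intervals between $P_{2j}$ and $P_{2j+2}$ therefore contains a vertex of $h_I^\circ$. The endpoints of the domain are further vertices, and (a) follows.

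(b) Subtracting an affine function preserves (5), so assume $0\le h_I\le Y$. The function $h_I$ is monotone on all but at most one of the intervals just considered. By symmetry, it suffices to count those where it increases. Discard the at most $\nu$ that end less than one time unit before the last point.

Number the remaining intervals $1,\dots,k$, with rises $\Delta_j$ and chord slopes $s_j$. By (5), $\Delta_j>|I|$, so $s_j>1$. Convexity gives $s_j\le Y$. For $j\ge2$, the slope of $h_I$ on interval $j$ is at least $s_{j-1}$. Thus (5) implies
$$|I|<\Delta_j(1-s_{j-1}/s_j)\le\Delta_j\log(s_j/s_{j-1}).$$
Take square roots, sum over $j$, and apply Cauchy–Schwarz. This gives $(k-1)\sqrt{|I|}\le\sqrt{Y\log Y}$. □

### A.4 Accuracy and Cost

Work on the event (7).

**Step 1: Retirement.** By (6) and (A2), all trajectories, readouts and running integrals on $[0,T]$ are bounded by $N^{O(1)}$. Fix $M=N^{O(1)}$, independent of $\tau$, that also bounds all points, marks, lowered knots and queries. Let $\eta=N^{-C'}$ for a sufficiently large $C'$.

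Since $|z_i(t)-z_\circ(t)|\le N^{O(1)}e^{-\lambda(t-t_i)/2}$, a large enough $\tau=C\Lambda$ gives, for $r_i\le t\le T$,

$$|\alpha_i(t)-s(p_i)|\le\eta,\qquad \Big|\hat v_i(t)-\frac{V(t)-u_i}{t-t_i}\Big|\le\eta.\tag{9}$$

Fix a query. If no observation is retired, the answer is exact. Otherwise let $s_{\max}$ be the largest slope of an original retired point, and let $Z$ be the denominator of (2). Then $e^{s_{\max}}\le eRZ$. The substitution (9) changes the numerator and denominator by $O(M\eta)Z$.

**Step 2: Compression.** Once $I$ is ripe, lowering one of its knots by $|I|$ raises that knot's slope by at most $1$. So every past application of Lemma A.2 has $s^*\le s_{\max}+1$. The total weight compressed at each block length is at most $n$. Since (4) is additive, the total error is $O(n\Lambda\eta)e^{s_{\max}}$.

**Step 3: Skipped patches.** Let $P_k$ be the knot of largest slope in an active block $I$. Let $G$ be $h_I$ minus the line through $P_k$ and the query point. Then $G$ is convex, vanishes at $P_k$, and is nonnegative at every knot. It is therefore nondecreasing to the right of $P_{k+1}$.

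By (5), $G$ increases by more than $|I|$ from $P_j$ to $P_{j+2}$ for each $j\ge k+1$. Stored points lie on or above $h_I$ and have age at most $4|I|$. So those at or beyond $P_{k+1+2J}$ have slope at most $s(P_k)-J/4$. The same argument applies on the left.

Take $J=\lceil4\log(1/\eta)\rceil$ and read $2J+1$ patches on each side. All skipped points together contribute $O(nM\eta)e^{s_{\max}}$.

**Step 4: Division.** The total error in the numerator and denominator is $O(nMR\Lambda\eta)Z$. Since $|\mathrm{Attn}(t)|\le M$, the quotient is within $\varepsilon$ when $C'$ is large.

**Step 5: Cost.** Solver time is at most $T+2n\tau$, and $O(\nu\Lambda)$ trajectories are live at once. Each observation takes part in at most one block of each length. Minorants of sorted points take linear time. The deviation of a chord grows with its span and can be found by binary search, so choosing knots costs $O(\log n)$ per point. Each query reads $O(\Lambda^2)$ patches. With Lemma A.2, this proves the operation count.

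When $I$ becomes ripe, its observations have ages at most $2|I|$. By (9), $|y_i-\beta A(t)|\le2(\alpha_{\max}+1)|I|$ at that time. Lemma A.3(b) gives $K_I=\tilde O(\nu+\sqrt{\alpha_{\max}})$. There are $O(\Lambda)$ active blocks, which proves the memory bound. □

## B Proof of Theorem 4.2

### B.1 Convex Minorants near a Brownian Path

**Lemma B.1.** *Let $B$ be a Brownian motion and $b\ge1$. Fix at most $N$ times in $[0,N]$, pairwise at least $1$ apart. With probability at least $1-N^{-4}$, the following holds for all heights with $|y_t-B_t|\le b$ at these times: the convex minorant of the points $(t,y_t)$ has $O(b^2\Lambda^3)$ vertices.*

*Proof.* We may assume there are at least two times. Let $h$ be the minorant of the points $(t,B_t)$, and let $E$ be its number of edges.

**Step 1: The energy of $h$ is small.** Outside an event of probability $N^{-10}$, all pairs of the given times satisfy
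$$|B_t-B_s|\le5\sqrt{\Lambda|t-s|}.\tag{10}$$
Let $v_0<\dots<v_E$ be the vertex times. By convexity and (10), a positive slope on $[v_{j-1},v_j]$ is at most $5\sqrt{\Lambda/(v_E-v_{j-1})}$. Edges of positive slope therefore contribute at most
$$25\Lambda\sum_{j=1}^E\frac{v_j-v_{j-1}}{v_E-v_{j-1}}\le25\Lambda(1+\Lambda)$$
to $\int(h')^2$. Here the last term of the sum is $1$, and the others total at most $\int_{v_0}^{v_{E-1}}dx/(v_E-x)\le\Lambda$. Negative slopes are symmetric, so $\int(h')^2\le100\Lambda^2$.

**Step 2: Small energy forces few edges.** Fix a candidate vertex set with $k$ edges. Its increments, divided by the square roots of their durations, form a standard Gaussian vector in $\mathbb R^k$. The candidate is the vertex set exactly when its slopes strictly increase and the other points lie on or above its chords.

The first condition depends only on the direction of the Gaussian vector. The second depends only on Brownian bridges independent of it. On this event $\int(h')^2$ is the squared norm of the vector. Hence, given $E=k$, the energy has law $\chi_k^2$.

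Chebyshev's inequality gives $\mathbb P(\chi_k^2>k/2)\ge1/2$ for $k\ge16$. By Step 1,
$$\mathbb P(E\ge200\Lambda^2)\le2N^{-10}.$$

**Step 3: Few points are near a supporting line.** Fix a slope $s\ge0$, and list the values $B_t-st$ in time order as $Z_1,Z_2,\dots$. Call an index *near-minimal* if its value is within $3b$ of the minimum. Put $r=\lceil36b^2\rceil$ and $k=\lceil100\Lambda\rceil$.

Fix $i$, and call $j\ge i$ a *visit* if $Z_j\le Z_i+3b$. If $i$ is the first near-minimal index, then every near-minimal index is a visit, and $Z$ never falls below $Z_i-3b$.

Given the past at a visit $j$, the increment $Z_{j+r}-Z_j$, when defined, is Gaussian with nonpositive mean and standard deviation at least $6b$. So $Z_{j+r}<Z_i-3b$ with conditional probability above $0.15$. Apply this at successive visits at least $r$ indices apart. The probability of more than $rk$ visits with no such fall is at most $0.85^k\le N^{-16}$.

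For $s<0$, reverse time. Take a union bound over $i$ and over the at most $13N^2$ slopes $s\in N^{-1}\mathbb Z$ with $|s|\le5\sqrt\Lambda+1$. Outside an event of probability $13N^{-13}$, each of these slopes has $O(b^2\Lambda)$ near-minimal indices.

**Step 4: Perturbed heights.** The minorant of the points $(t,y_t)$ is within $b$ of $h$. Each of its vertices therefore satisfies $B_t\le h(t)+2b$. By (10), the edge of $h$ at time $t$ has slope at most $5\sqrt\Lambda$ in absolute value. Round that slope to the grid. Then $t$ is near-minimal for the rounded slope, because $2b+1\le3b$. So each of the $O(\Lambda^2)$ edges accounts for $O(b^2\Lambda)$ vertices. □

### B.2 Brownian Approximation of the Integrated Score

We use the following special case of the main theorem of Cuny et al. (2023).

**Lemma B.2 (Cuny, Dedecker and Merlevède).** *Let $U_k=\Phi(\epsilon_k,U_{k-1})$ be a stationary Markov chain driven by i.i.d. variables $\epsilon_k$ independent of $U_0$. Let $\xi_k=\Psi(\epsilon_k,U_{k-1})$ be bounded and real. Define $\xi_k'$ with the same $\epsilon_k$ from an independent copy of $U_0$. Suppose $\mathbb E|\xi_k-\xi_k'|$ decays exponentially.*

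*Then $\varsigma^2=\lim k^{-1}\mathrm{Var}(\xi_1+\dots+\xi_k)$ exists. On an enlarged probability space there are i.i.d. $\mathcal N(0,\varsigma^2)$ variables $g_j$ such that $\sum_{j\le k}(\xi_j-\mathbb E\xi_j-g_j)=O(\log^\gamma k)$ almost surely, for a constant $\gamma\ge1$.*

**Lemma B.3.** *Under the assumptions of Theorem 4.2(2), there are $\varsigma>0$ and a Brownian motion $B$ on an enlarged space such that, almost surely,*
$$\sup_{t\ge0}\frac{|A(t)-\bar at-\varsigma B_t|}{\log^\gamma(t+3)}<\infty.$$

*Proof.* Constants here depend only on $f,a,\sigma$.

**Step 1: The stationary solution.** Extend $W$ to negative times. By (6), the solutions started from $0$ at times $-s'<-s$ differ at time $0$ by at most $R\int_{-\infty}^{-s}e^{-X_u}du$. They therefore converge as $s\to\infty$, and the limit defines a stationary solution $\bar z$. Its law is the only stationary law, by (6). Moreover,
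$$|\bar z_0|\le R\int_{-\infty}^0e^{-X_u}du\le(2R/\lambda)e^{S},$$
where $S$ is exponential with rate $\lambda/\sigma^2$. With $\theta=\min\{1,\lambda/(4\sigma^2)\}$, we have $\mathbb E|\bar z_0|^{2\theta}<\infty$ and $\mathbb Ee^{2\theta X_t}\le e^{-\theta\lambda t}$.

**Step 2: Coupling.** Boundedness and (A2) give $|a(x)-a(x')|\le C\big((1+|x'|)|x-x'|\big)^\theta$. Let $z^x$ start from $x$ at time $0$. By (6) and Cauchy–Schwarz,

$$\mathbb E|a(z_t^x)-a(\bar z_t)|\le C(1+|x|^\theta)e^{-\theta\lambda t/2}.\tag{11}$$

Integrating over the stationary law of $x$ shows that Lemma B.2 applies to $U_k=\bar z_k$ and $\xi_k=\int_{k-1}^ka(\bar z_s)\,ds$. The variables $\epsilon_k$ are the increment paths of $W$ on unit intervals. Taking $x=0$ in (11) shows that $A(t)-\int_0^ta(\bar z_s)\,ds$ is almost surely bounded.

**Step 3: Positive variance.** By (11), the function $\psi(x)=\int_0^\infty(\mathbb Ea(z_t^x)-\bar a)\,dt$ satisfies $|\psi(x)|\le C(1+|x|^\theta)$. The Markov property shows that
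$$M_k=\psi(\bar z_k)-\psi(\bar z_0)+\int_0^k(a(\bar z_s)-\bar a)\,ds$$
is a martingale with stationary increments. The $\psi$ terms are bounded in $L^2$, so $\mathbb EM_k^2=\varsigma^2k$.

Suppose $\varsigma=0$. Then $M_k=0$ almost surely. Fix $r$ with $\mathbb P(|\bar z_0|\le r)>0$. Since $\sigma>0$, for each integer $k\ge1$ the event
$$|\bar z_0|\le r,\qquad |X_s+ks|\le1\ \text{ for }0\le s\le k$$
has positive probability. On it, (6) gives $|\bar z_s|\le ere^{-ks}+e^2R/k$ for $s\le k$. So the $\psi$ terms and $\int_0^k|a(\bar z_s)-a(0)|\,ds$ are bounded independently of $k$. Then $M_k=0$ forces $k|a(0)-\bar a|\le C$ for all $k$, a contradiction.

**Step 4: Interpolation.** Join the partial sums of $g_j/\varsigma$ by independent Brownian bridges to obtain $B$. On $[k,k+1]$, $A$ varies by at most $1$, and $B$ varies by $O(\sqrt{\log k})$ almost surely. The claim follows. □

### B.3 The Memory Bounds

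Since $|a|\le1$, definition (3) gives, for every choice of embeddings,

$$|y_i/\beta-A(t_i)|\le4\tau.\tag{12}$$

**Part 1.** Here $L=-\lambda<0$. The ODE has an equilibrium $z_\infty$, and $|z_\circ(t)-z_\infty|\le(R/\lambda)e^{-\lambda t}$. Hence $A(t)=a(z_\infty)t+O(\Lambda)$. By (12), Lemma A.3(b) applies with $Y=O(\beta\Lambda)$ and gives
$$K_I=O\big(\nu+\Lambda\sqrt{\beta/|I|}\big).$$
Use this when $|I|\ge\beta^{1/3}$. For shorter blocks, use $K_I\le\nu(|I|+1)$.

**Part 2.** By Lemma B.3 and (12), with probability at least $1-\delta/3$,
$$\Big|\frac{y_i/\beta-\bar at_i}{\varsigma}-B_{t_i}\Big|\le b:=C_{f,a,\sigma,\delta}\,\Lambda^\gamma$$
for all retired $i$ and all embeddings. This change of heights preserves the vertices of every convex minorant.

Split the observations of each block into classes by index modulo $\nu$. Times in one class are at least $1$ apart. Among blocks that become ripe by time $T$, there are at most $N^2$ nonempty classes. With probability at least $1-N^{-2}\ge1-\delta/3$, Lemma B.1 holds for all of them.

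A vertex of $h_I^\circ$ is also a vertex of the minorant of its own class. Lemma A.3(a) therefore gives $K_I=O(\nu b^2\Lambda^3)$ for every block. Intersecting with the event (7) completes the proof. □

## C Proof of Theorem 4.3

Throughout, $t_i=i$ and $\kappa_i=1$. Let $\chi$ clip each coordinate to $[-1,1]$.

The memory bounds reduce from INDEX. Alice holds $b\in\{0,1\}^n$ and sends one message, and Bob must output $b_j$ for his index $j$. Success probability $2/3$ requires $\Omega(n)$ bits, even with shared randomness (Kremer et al., 1999). In our reductions $W$ is shared. Alice runs the algorithm until time $n$ and sends its state. Bob chooses the query time and, for time-dependent scores, the score after time $n$.

**Part 1.** Take $f(z)=Lz$, so that $z_i(t)=e^{X_t-X_i}x_i$. Apply (7) to $-X$. With probability at least $0.9$, all these multipliers are at least $n^{-c}$. Let $x_i=n^c(k_i,b_i)$, with $k_i\in\{-1,0,1\}^d$ and $b_i\in\{0,1\}$. On this event, $\chi(z_i(t))=(k_i,b_i)$ at all times.

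Put $v(z)=\chi(z)$ and $a(t,z)=\langle(q(t),0),\chi(z)\rangle$, where $\|q(t)\|_1\le1$ and $q=0$ on $[0,n]$. With $Q(t)=\int_0^tq$,
$$\alpha_i(t)=\beta\langle Q(t),k_i\rangle/(t-i).$$

*Time.* The Orthogonal Vectors Hypothesis states that no randomized algorithm decides in time $n^{2-c}\mathrm{poly}(d)$ whether two lists $k_1,\dots,k_n$ and $q_1,\dots,q_n$ in $\{0,1\}^d$ contain an orthogonal pair (see Williams, 2005). We assume it for the machine model in use.

Set $b_i=0$ for $i\ge1$, and add an observation at time $0$ with $k_0=0$ and $b_0=1$. Let $Q(n+j)=-q_j/d$, interpolated linearly, and let $\beta=2nd\log(10n)$. At time $n+j$, a key orthogonal to $q_j$ has logit $0$, and any other key has logit at most $-\log(10n)$.

The last output coordinate is thus at most $1/2$ if some $k_i$ with $i\ge1$ is orthogonal to $q_j$, and at least $10/11$ otherwise. Accuracy $1/10$ decides the instance with probability at least $0.8$. On the event above, the trajectories and running integrals have explicit formulas, so the reduction can supply them.

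*Memory.* Choose $k_i\in\{\pm1\}^d$ with $d=O(\log n)$ and $\langle k_i,k_j\rangle\le d/4$ for $i\ne j$. Random signs provide such vectors by Hoeffding's inequality. Bob sets $q=k_j/d$ on $(n,2n]$ and queries at $2n$. Then $\alpha_j\ge\beta/2$, and every other logit is at most $\beta/4$. For $\beta=4\log(10n)$, the last output coordinate is within $1/10$ of $b_j$.

**Part 2.** Take $D=1$, $f(z)=Lz$, $v(z)=z$ and $x_i=b_i$. Let $a(t,z)=t/n$ on $[0,n]$, so that $A(t)=t^2/(2n)$ there. Bob continues $a$ by the constant that puts $(2n,A(2n))$ on the tangent to this parabola at $j$. That constant lies in $[-1/2,1]$. Then
$$\alpha_i(2n)=\beta\Big(\frac jn-\frac{(i-j)^2}{2n(2n-i)}\Big),$$
so logit $j$ exceeds every other by at least $\beta/(4n^2)$.

With probability at least $0.9$, all integrals $\int_i^{2n}e^{X_s-X_i}ds$ lie in $[n^{-c},n^c]$. The upper bound follows from (7), and the lower bound from Gaussian tails on $[i,i+1]$. The output is then at least $n^{-c-1}/4$ if $b_j=1$, and at most $n^{c+1}e^{-\beta/(4n^2)}$ if $b_j=0$. For $\beta=Cn^2\log n$ with $C$ large, accuracy $n^{-c-1}/10$ determines $b_j$.

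**Part 3.** Take $\sigma=0$, $D=2$, $f(z)=-z$, $a(z)=\chi(z)_1$ and $v(z)=z$. Let $x_i=(\sqrt{1-i/(2n)},\,b_i)$. Bob queries at $4n-j$. With $u=2n-i$ and $w=2n-j$, both in $[n,2n)$,
$$\alpha_i(4n-j)=\frac\beta{\sqrt{2n}}\,\frac{\sqrt u}{u+w}+O(\beta e^{-2n}).$$
For $u\ne w$ we have $(\sqrt u-\sqrt w)^2\ge1/(8n)$, and hence
$$\frac1{\sqrt{2n}}\Big(\frac1{2\sqrt w}-\frac{\sqrt u}{u+w}\Big)=\frac{(\sqrt u-\sqrt w)^2}{2\sqrt{2nw}\,(u+w)}\ge\frac1{128n^3}.$$
For $\beta=512n^3\log n$, the observations other than $j$ have total attention weight $O(n^{-3})$. The second output coordinate is $b_j/(2w)+O(n^{-3})$. For large $n$, accuracy $1/(10n)$ determines $b_j$. □
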